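# Sharp Limits for Minimum Complexity Density Estimation Under Kraft's Inequality

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Barron and Cover bounded the error of the minimum complexity density estimator by the index of resolvability $R_n$, assuming a tail condition on the codelengths. Under Kraft's inequality alone they obtained consistency on partitions with $O(n)$ cells. We determine how far this can be improved for independent, identically distributed data. The squared Hellinger risk on any nonrandom partition into $k$ cells is at most a constant times $R_n+(kR_n/n)^{1/2}$. For every nonatomic distribution, suitable lists and partitions attain this order, provided it is below a constant and $nR_n$ is above a constant. The critical number of cells is therefore $n/R_n$. When the candidates are bounded by a multiple of the true density, the tail condition can be replaced by a bound on the dimension spanned by the candidates of length at most $l$. Dimension $O(l)$ gives the rate $R_n+1/n$ in probability. Dimension $O(l^\gamma)$, $1<\gamma<2$, gives the rate $(nR_n+1)^{1/(2-\gamma)}/n$, and the exponent is sharp. Every superlinear bound on the dimension permits inconsistency.**

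*Index Terms*—**Minimum description length, Kraft's inequality, index of resolvability, density estimation, lower bounds, goodness-of-fit tests.**

## I. Introduction

The minimum description-length principle selects the density that gives the shortest two-stage description of the data. Let $X_1,\dots,X_n$ be independent with density $p$, and let $\Gamma$ be a countable list of densities. The minimum complexity estimator $\hat p_n$ minimizes

$$L(q)+\ln\frac1{\prod_{i=1}^n q(X_i)} \tag{1.1}$$

over $q\in\Gamma$. Coding requires only that the lengths satisfy Kraft's inequality, which in natural units is

$$\sum_{q\in\Gamma}e^{-L(q)}\le1. \tag{1.2}$$

Barron and Cover [1] introduced the index of resolvability

$$R_n(p)=\inf_{q\in\Gamma}\Big\{\frac{L(q)}n+D(p\|q)\Big\} \tag{1.3}$$

and showed that it bounds the rate of convergence of $\hat p_n$ in squared Hellinger distance. Their theorem assumes the tail condition that $\sum e^{-\alpha L(q)}$ is bounded for some $\alpha<1$. This can be enforced by multiplying the lengths by a constant greater than one, at the cost of abandoning the shortest description.

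Without the tail condition they proved weak consistency. They also observed [1, (8.20)] that, for $p$ in the information closure of the list,

$$\sum_{S\in\pi_n}|\hat P_n(S)-P(S)|\to0\quad\text{with probability one} \tag{1.4}$$

if the partitions $\pi_n$ have effective cardinality $O(n)$. They gave no rate in (1.4) and did not settle whether finer partitions are allowed.

We answer both questions. Under (1.2), the squared Hellinger risk on a nonrandom partition into $k$ cells is at most

$$120R_n(p)+21\sqrt{kR_n(p)/n} \tag{1.5}$$

(Theorem 1). The second term is the geometric mean of the resolvability and the rate $k/n$ of the empirical distribution. For every nonatomic distribution we construct lists, depending on $n$, for which this term is necessary, as long as it is bounded and $nR_n(p)$ exceeds a constant (Theorem 3).

If $R_n(p)\to0$, consistency in probability thus extends to $o(n/R_n(p))$ cells. This is $o(n^2/\ln n)$ in regular parametric cases. Theorem 4 shows that the threshold is sharp even for codes that do not depend on $n$. In particular, if (1.4) is to hold for every code and every density in its information closure, then $O(n)$ cannot be enlarged at all.

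The same method gives a substitute for the tail condition. Suppose that all candidates satisfy $q\le Mp$, and let $K(l)$ be the dimension of the linear span of the candidates of length at most $l$. If $K(l)=O(l^\gamma)$ with $1\le\gamma<2$, then

$$\int(\sqrt p-\sqrt{\hat p_n})^2=O\Big(\frac{(nR_n(p)+1)^{1/(2-\gamma)}}n\Big)\quad\text{in probability} \tag{1.6}$$

(Theorem 2). Linear growth therefore gives the resolvability rate for the unmodified criterion. The exponent in (1.6) is sharp. Any superlinear bound on $K(l)$ admits a fixed code that is inconsistent. A quadratic bound admits codes, depending on $n$, that are inconsistent although $nR_n(p)$ is bounded.

The closest earlier work on the unmodified criterion is by Zhang [2]. He obtained a rate for the expectation of a single bounded function, and Hellinger bounds under additional bracketing conditions. He also showed, using $2^n$ densities supported on random halves of a large finite set, that resolvability alone cannot bound the Hellinger error. Similar densities occur in the example of Bayesian inconsistency of Barron, Schervish, and Wasserman [3]. Our examples refine these by finding how many cells a given error requires. Other risk bounds for penalized likelihood use a sufficiently large penalty per dimension [4] or add a term measuring the size of the model [5]. See [6, Sect. 6] for a survey.

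The use of tests to control such estimators goes back to Schwartz [7]. Barron [8] showed that $O(n)$ cells is the limit for tests with exponentially small errors. Tests on finer partitions were studied by Paninski [9] and by Huang and Meyn [10], and tests in Hellinger distance by Daskalakis, Kamath, and Wright [11]. The form of (1.5) is that of the high-confidence testing bound of Diakonikolas, Gouleakis, Peebles, and Price [12], at error probability $e^{-nR_n}$. Their bound and the argument of [1, Theorem 2] would give an $L^1$ version of (1.5) in probability. We construct a test that gives a Hellinger risk bound and also applies to general linear spaces, as (1.6) requires. For the converses, testing bounds do not suffice, since they concern a mixture of likelihoods and the estimator keeps only its largest term.

Section II gives an example and Section III the notation. The upper and lower bounds are stated in Sections IV and V and proved in Section VI. Section VII discusses their scope.

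## II. An Informal Example

Let $p$ be uniform on $[0,1]$, and suppose that the accurate densities on the list describe the data with about $r=nR_n(p)$ nats of redundancy. Divide the interval into $k$ equal cells, with $k$ much larger than $n$. Form a new density by deleting a random fraction $\delta$ of the cells and renormalizing.

If no observation falls in a deleted cell, the likelihood of this density is $(1-\delta)^{-n}$. About $(1-\delta)^{-n}$ such densities are needed before one of them avoids all the data. The gain in likelihood then repays the cost of naming it.

The repayment is incomplete. A sample from the new density would have more pairs of observations in a common cell than the actual sample has. The number of pairs is of order $n^2/k$, and a relative shortfall of $\delta$ costs of order $\delta^2n^2/k$ nats. The new density is selected when this cost is less than $r$, that is, for $\delta$ up to order $\sqrt{kr}/n$. Its squared Hellinger error is about $\delta$, in agreement with (1.5).

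The added densities have length about $l=n\delta$, and they span about $k=l^2/r$ dimensions. If only $l^\gamma$ dimensions are allowed, then $l^{2-\gamma}$ can be at most of order $r$. This explains (1.6).

## III. Some Preliminaries

All densities are taken with respect to a fixed sigma-finite measure, and capital letters denote the corresponding distributions. Write $q(X^n)=\prod_i q(X_i)$. Probabilities and expectations refer to sampling from $p$, except that $E_q$ refers to sampling from $q$. We write $Pg=\int g\,dP$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$.

For a finite measurable partition $\pi$, let

$$H_\pi^2(p,q)=\sum_{S\in\pi}\big(\sqrt{P(S)}-\sqrt{Q(S)}\big)^2,\qquad \|P-Q\|_\pi=\sum_{S\in\pi}|P(S)-Q(S)|.$$

Also let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(q)=\int(q-p)^2/p$. We use the standard inequalities $\|P-Q\|_\pi\le2H_\pi$ and $H_\pi^2\le H^2\le\chi^2$.

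A *code* is a list with lengths satisfying (1.2). It may depend on $n$, and is called *fixed* if it does not. The *information closure* of a fixed code consists of the densities $p$ with $\inf_q D(p\|q)=0$, or equivalently with $R_n(p)\to0$. We abbreviate $R=R_n(p)$ and assume that it is finite. The minimum in (1.1) is attained with probability one [1, Proposition 1], and ties are broken by any measurable rule.

The pointwise redundancy is

$$Z=L(\hat p_n)+\ln\frac{p(X^n)}{\hat p_n(X^n)}.$$

The upper bounds use Kraft's inequality through the following change of measure, versions of which appear in [1], [2].

**Proposition 1:** *We have $EZ\le nR$ and $EZ^+\le nR+1$. If statistics $F_q$ satisfy $E_qe^{F_q}\le1$ for every $q\in\Gamma$, then*

$$Ee^{F_{\hat p_n}-Z}\le1\qquad\text{and}\qquad EF_{\hat p_n}\le nR. \tag{3.1}$$

*Proof:* The variable $e^{F_{\hat p_n}-Z}$ is one term of the sum $\sum_q e^{-L(q)}e^{F_q}q(X^n)/p(X^n)$, whose expectation is at most one. Taking $F_q=0$ gives $EZ^-\le Ee^{-Z}\le1$. Since $Z\le L(q)+\ln(p(X^n)/q(X^n))$ for every $q$, we have $EZ\le nR$, and hence $EZ^+\le nR+1$. The last assertion follows by applying $x\le e^x-1$ to $F_{\hat p_n}-Z$. □

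## IV. The Convergence Results

Throughout this section $n\ge2$. The first theorem needs no condition beyond Kraft's inequality.

**Theorem 1 (Risk on a partition):** *For every code, every density $p$, and every nonrandom partition $\pi$ with at most $k$ cells,*

$$EH_\pi^2(p,\hat p_n)\le120R+21\sqrt{kR/n}. \tag{4.1}$$

The resolvability rate is thus retained on up to $nR$ cells. On the line, an $L^1$ bound holds even when the partition is chosen after seeing the estimate.

**Corollary 1:** *For Lebesgue densities on the line there is an absolute constant $C$ such that*

$$E\sup_\pi\|\hat P_n-P\|_\pi\le C\big(R^{1/2}+(kR/n)^{1/4}\big), \tag{4.2}$$

*where the supremum is over all partitions into at most $k$ intervals.*

If $\hat p_n-p$ changes sign fewer than $k$ times, this supremum equals $\int|\hat p_n-p|$. So when $R\to0$, an $L^1$ error bounded away from zero requires of order $n/R$ sign changes.

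Theorem 1 also gives a rate for the weak convergence in [1, Theorem 2]. Let $W_1(P,Q)$ be the supremum of $Pg-Qg$ over functions with Lipschitz constant one.

**Corollary 2:** *For densities on $[0,1]^d$,*

$$EW_1(P,\hat P_n)\le C_d\begin{cases}(R+1/n)^{1/2},&d\le3,\\ R^{1/2}+(R/n)^{1/d},&d\ge5.\end{cases} \tag{4.3}$$

For convergence of the density itself we impose two conditions.

*Boundedness:* For some $M\ge1$,

$$q\le Mp\quad\text{for all }q\in\Gamma. \tag{4.4}$$

*Growth of the span:* For some $\kappa\ge1$ and $\gamma\ge1$,

$$K(l):=\dim\operatorname{span}\{q\in\Gamma:L(q)\le l\}\le\kappa l^\gamma\quad\text{for all }l\ge1. \tag{4.5}$$

*Remarks Concerning the Conditions:* Condition (4.4) holds if $p$ is bounded away from zero and the candidates are uniformly bounded. For (4.5), consider nested linear models, such as trigonometric polynomials, dyadic splines, or mixtures of the first $j$ members of a dictionary. Suppose each candidate has length at least $c$ times the dimension of a model containing it. Then (4.5) holds with $\gamma=1$, however small $c>0$ may be. Such a list can have $e^{l-o(l)}$ members of length at most $l$, in which case the tail condition fails.

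**Theorem 2 (Rates from the growth of the span):** *Assume (4.4) and (4.5) with $1\le\gamma<2$. There is a constant $C_\gamma$, depending only on $\gamma$, such that for all $t>0$,*

$$\Pr\{n\chi^2(\hat p_n)+L(\hat p_n)>t\}\le C_\gamma\sqrt{\frac{M\kappa(nR+1)}{t^{2-\gamma}}}. \tag{4.6}$$

This implies (1.6). For $\gamma=1$ and $nR$ bounded away from zero, both $H^2(p,\hat p_n)$ and $L(\hat p_n)/n$ are $O(R)$ in probability. These are the two conclusions of [1, Theorem 4].

## V. The Lower Bounds

We first treat a single sample size.

**Theorem 3 (The geometric mean is attained):** *Let $P$ be nonatomic, let $n$ and $k$ be positive integers, and let $8\le r\le k$. Put*

$$\delta_0=\tfrac1{64}\min\{1,\sqrt{kr}/n\}.$$

*There are a partition $\pi$ with at most $k+1$ cells and a finite code with $nR_n(p)=r$ such that*

$$\Pr\{H_\pi^2(p,\hat p_n)\ge\delta_0\}\ge1-26/r. \tag{5.1}$$

*Each candidate is $p$ times a function that is constant on the cells and at most $8/7$. Each candidate other than $p$ has length at least $n\delta_0$.*

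For $k\ge nR\ge52$ this matches (4.1), up to a constant and the trivial bound $H_\pi^2\le2$. For $2\le k<nR$ the first term of (4.1) dominates. That term is already needed for a list consisting of one density of length zero, equal to $(1\pm\epsilon)p$ on two sets of probability $1/2$.

**Corollary 3:**

*a) Let $P$ be nonatomic, $1\le\gamma\le2$, and $\kappa\ge1$. Suppose that $8\le r\le t\le n$ and $6000\,t^{2-\gamma}\le\kappa r$. There is a code satisfying (4.4) with $M=8/7$, and (4.5), for which $nR_n(p)=r$ and*

$$\Pr\{nH^2(p,\hat p_n)\ge t/64\}\ge1-26/r.$$

*b) Let $p$ be uniform on $[0,1]^d$, $d\ge5$, and let $8\le r\le n$. There is a code with $nR_n(p)=r$ for which $W_1(P,\hat P_n)\ge c_d(R/n)^{1/d}$ with probability at least $1-26/r$, where $c_d>0$ depends only on $d$.*

For $1<\gamma<2$ and large $r\le n$, part a) shows that the order $\min\{n,(\kappa r)^{1/(2-\gamma)}\}$ given by Theorem 2 is attained. For $\gamma=2$ we may take $t=n$ with $r$ a large constant. Part b) shows that the additional term in (4.3) is necessary.

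The next theorem uses one code and one density for all sample sizes.

**Theorem 4 (Inconsistency of a fixed code):** *Let $p$ be uniform on $[0,1]$. Let $r_n>0$ be nondecreasing and unbounded, with $r_n/n$ nonincreasing and tending to zero. Let $k_n$ be positive integers with*

$$\limsup_n k_nr_n/n^2>0. \tag{5.2}$$

*There are a fixed code, consisting of histograms bounded by $2$, and sample sizes $n_1<n_2<\cdots$ with the following properties.*

*a) The ratio $nR_n(p)/r_n$ is bounded away from zero and infinity.*

*b) With probability one, for all large $i$, the estimate $\hat p_{n_i}$ is a histogram on a nonrandom partition into at most $k_{n_i}$ equal cells, and $\int|\hat p_{n_i}-p|=1/4$.*

*c) $K(l)\le\max\{2,\max_{n\le8l}k_n\}$ for all $l\ge1$.*

Theorems 1 and 4 together give an exact criterion for such sequences $r_n$. Resolvability $O(r_n/n)$ guarantees consistency in probability on every sequence of partitions with at most $k_n$ cells if and only if $k_nr_n/n^2\to0$.

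**Corollary 4:** *In each of the following cases there is a fixed code on $[0,1]$ whose members are bounded by $2$ and whose information closure contains the uniform density $p$.*

*a) If $k_n/n$ is unbounded, the code can be chosen so that (1.4) fails, even in probability, for some partitions with at most $k_n$ cells.*

*b) If $\varphi\ge2$ is nondecreasing and $\limsup_{l\to\infty}\varphi(l)/l=\infty$, the code can be chosen so that $K(l)\le\varphi(l)$ for $l\ge1$, while $H(p,\hat p_n)$ does not tend to zero in probability.*

## VI. Proofs

Both upper bounds come from one test statistic. Half of the sample is used to form a heavily shrunken estimate of the departure from $p$, and the other half is used to bet on that estimate. Splitting a quadratic statistic in this way is familiar from cross U-statistics [13]. We add a quadratic term to pay for clipping the bet, so that no bound on the basis functions is needed.

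**Lemma 1:** *Let $m=\lfloor n/2\rfloor\ge1$, $M\ge1$, and $0<\theta\le1/(4M+4)$. Consider either of the following cases.*

*A) A partition $\pi$ with at most $k$ cells is given, $M=4$, $q$ is any density, and $T(q)=H^2_\pi(p,q)$.*

*B) A subspace $V\subset L^2(P)$ of dimension at most $k$ is given, $q$ is any density with $q\le Mp$ and $q/p-1\in V$, and $T(q)=\chi^2(q)$.*

*There is a statistic $f$, not depending on $q$, such that*

$$E_qe^{-f}\le e^{-m\theta T(q)/2}, \tag{6.1}$$

$$Ef\le(1+M/2)\theta^2k,\qquad Ef^+\le1+2M\theta^2k. \tag{6.2}$$

*Proof:* In Case A, let $\eta$ be the total $Q$-mass of the cells with $P(S)=0$, and set $f=\infty$ if one of the first $2m$ observations falls in such a cell. Integrals against $Q$ below are over the remaining cells. On these, put $u=Q(S)/P(S)-1$, and let $V$ be the space of functions constant on cells. In Case B, put $\eta=0$ and $u=q/p-1$.

In both cases $\int dQ=1-\eta$, and $\int g\,dQ=Pg+\langle u,g\rangle$ for the functions $g$ used below. Let $\bar u=\min(u,M)$. Then $\bar u\in V$ and $-1\le\bar u\le M$. In Case B, $\bar u=u$.

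Let $P_m$ be the empirical distribution of $X_1,\dots,X_m$, and let $(\phi_a)$ be an orthonormal basis of $V$. Define

$$\xi=\sum_a(P_m\phi_a-P\phi_a)\phi_a.$$

Then $\langle v,\xi\rangle=(P_m-P)v$ for $v\in V$, and $E\|\xi\|^2\le k/m$. Let $b$ be the function $\theta\xi$ clipped to $[-1/2,1/2]$. It satisfies $|b|\le\theta|\xi|$ and $|b-\theta\xi|\le\theta^2\xi^2/2$. Set

$$f=\sum_{j=m+1}^{2m}\big\{-\ln(1-b(X_j))-Pb\big\}+\frac M2m\theta^2\|\xi\|^2. \tag{6.3}$$

First consider sampling from $p$. Since $-\ln(1-b)\le b+b^2$, we have $f\le f_0+f_1$, where

$$f_0=\sum_{j=m+1}^{2m}(b(X_j)-Pb),\qquad f_1=\sum_{j=m+1}^{2m}b(X_j)^2+\frac M2m\theta^2\|\xi\|^2.$$

Conditioning on $X^m$ gives $Ef_0=0$, $Ef_0^2\le\theta^2k$, and $Ef_1\le(1+M/2)\theta^2k$. Also $f_1\ge0$ and $E|f_0|\le\theta\sqrt k\le1+\theta^2k/4$. This proves (6.2).

Now consider sampling from $q$. Using $1+x\le e^x$ for each observation in the second half,

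$$E_q[e^{-f}\mid X^m]\le\exp\Big\{-m\eta-m\langle u,b\rangle-\frac M2m\theta^2\|\xi\|^2\Big\}. \tag{6.4}$$

In Case A, $\xi=P_m(S)/P(S)-1\ge-1$ on each cell, so $b\ge-\theta$. In Case B, $u-\bar u=0$. In both cases, therefore,

$$\begin{aligned}\langle u,b\rangle&=\theta\langle\bar u,\xi\rangle+\langle\bar u,b-\theta\xi\rangle+\langle u-\bar u,b\rangle\\&\ge\theta(P_m-P)\bar u-\frac M2\theta^2\|\xi\|^2-\theta P(u-\bar u).\end{aligned} \tag{6.5}$$

The quadratic terms cancel when (6.5) is inserted in (6.4).

To average over the first half, use $e^x\le1+x+x^2$ for $x\le1$, together with the pointwise inequality $(1+u)\bar u^2\le(1+M)u\bar u$. These give

$$\int e^{-\theta\bar u}dQ\le1-\theta P\bar u-\theta\langle u,\bar u\rangle+(1+M)\theta^2\langle u,\bar u\rangle\le\exp\Big\{-\theta P\bar u-\frac{3\theta}4\langle u,\bar u\rangle\Big\}.$$

Moreover $P(u-\bar u)\le\langle u,\bar u\rangle/4$. This is trivial in Case B, and follows from $M=4$ in Case A. Combining the bounds,

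$$E_qe^{-f}\le\exp\{-m\eta-m\theta\langle u,\bar u\rangle/2\}.$$

In Case B, $\langle u,\bar u\rangle=\chi^2(q)$. In Case A,

$$H_\pi^2(p,q)=\eta+P(\sqrt{1+u}-1)^2\le\eta+\langle u,\bar u\rangle.$$

Thus (6.1) holds in both cases. □

*Proof of Theorem 1:* Apply Proposition 1 with $F_q=m\theta H_\pi^2(p,q)/2-f$, using Case A. Since $m\ge n/3$,

$$EH_\pi^2(p,\hat p_n)\le6\Big(\frac R\theta+\frac{3\theta k}n\Big),\qquad0<\theta\le\frac1{20}.$$

Take $\theta=\min\{1/20,\sqrt{nR/(3k)}\}$, or let $\theta\to0$ if $R=0$. □

*Proof of Corollary 1:* We combine dyadic scales, as is done for tests in [14]. Let $\pi_j$ be nested partitions into $2^j$ intervals of $P$-probability $2^{-j}$, and let $j_0=\lceil\log_2k\rceil$.

For any partition $\pi$ into at most $k$ intervals, $\|\hat P_n-P\|_\pi=2(P-\hat P_n)(A)$, where $A$ is a union of some of its intervals. In each of these intervals take the maximal dyadic cells of levels $j\ge j_0$ that it contains. Let $U_j$ be the union of the cells taken at level $j$. The sets $U_j$ are disjoint subsets of $A$ that exhaust it up to a $P$-null set. Each interval contributes at most two cells at each level $j>j_0$. Hence $P(U_j)\le2^{j_0+1-j}$ for all $j\ge j_0$.

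The inequality $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ and Cauchy–Schwarz give $(P-\hat P_n)(U_j)\le2\sqrt{P(U_j)}\,H_{\pi_j}(p,\hat p_n)$. Consequently,

$$\sup_\pi\|\hat P_n-P\|_\pi\le4\sum_{j\ge j_0}2^{(j_0+1-j)/2}H_{\pi_j}(p,\hat p_n).$$

By Theorem 1, $EH_{\pi_j}\le11R^{1/2}+5(2^jR/n)^{1/4}$. Both resulting series are convergent geometric series, and $2^{j_0}\le2k$. □

*Proof of Corollary 2:* Let $\pi_j$ consist of the $2^{jd}$ dyadic cubes of side $2^{-j}$. Approximating a Lipschitz function by its values at the cube centers and telescoping gives the standard bound

$$W_1(P,Q)\le C_d\sum_{j\ge1}2^{-j}\|P-Q\|_{\pi_j}.$$

By Theorem 1,

$$EW_1(P,\hat P_n)\le C_d'\Big(R^{1/2}+\sum_{j\ge1}2^{-j}\min\{1,(2^{jd}R/n)^{1/4}\}\Big).$$

For $d\le3$ the sum is $O((R/n)^{1/4})$, and $(R/n)^{1/2}\le R+1/n$. For $d\ge5$, splitting the sum where $2^{jd}$ passes $n/R$ gives $O((R/n)^{1/d})$. □

*Proof of Theorem 2:* Put $\rho=nR+1$. We may assume $t^{2-\gamma}\ge M\kappa\rho$, since otherwise (4.6) is trivial. Then $t\ge M\rho\ge1$.

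First we bound the error of estimates with a short description. For $l\ge t$, the functions $q/p-1$ with $L(q)\le l$ span a space of dimension at most $K(l)+1\le k:=2\kappa l^\gamma$. As $k\ge M\rho$, the number $\theta=\frac18\sqrt{\rho/(Mk)}$ is at most $1/(8M)$, so Case B of Lemma 1 applies. Take $F_q=m\theta\chi^2(q)/2-f$ if $L(q)\le l$, and $F_q=0$ otherwise. Proposition 1 and (6.2) give

$$\frac{m\theta}2E\big[\chi^2(\hat p_n)1\{L(\hat p_n)\le l\}\big]\le\rho+2M\theta^2k=\frac{33}{32}\rho.$$

Therefore

$$E\big[n\chi^2(\hat p_n)1\{L(\hat p_n)\le l\}\big]\le71\sqrt{M\kappa\rho}\;l^{\gamma/2}. \tag{6.6}$$

Next we show that a long description can be selected only together with a large error. Take $F_q=\ln(q(X^n)/p(X^n))-n\chi^2(q)$. Then $E_qe^{F_q}=(1+\chi^2(q))^ne^{-n\chi^2(q)}\le1$. Put $Y=L(\hat p_n)-n\chi^2(\hat p_n)$. Since $Y=2Z+(F_{\hat p_n}-Z)$ and $x^+\le e^x$, Proposition 1 gives

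$$EY^+\le2\rho+1\le3\rho. \tag{6.7}$$

Finally let $G=n\chi^2(\hat p_n)+L(\hat p_n)$, and let $l_j=2^jt$ for $j\ge1$. On the event $\{l_j/2<G\le l_j,\ Y\le t/2\}$ we have $L(\hat p_n)\le l_j$ and

$$n\chi^2(\hat p_n)=(G-Y)/2>G/4>l_j/8.$$

Markov's inequality with (6.6) and (6.7) yields

$$\Pr\{G>t\}\le\frac{6\rho}t+568\sqrt{M\kappa\rho}\sum_{j\ge1}(2^jt)^{\gamma/2-1}.$$

The series converges because $\gamma<2$. Also $\rho/t\le M\kappa\rho/t^{2-\gamma}\le1$, so the first term has the required form. This proves (4.6). □

For the lower bounds we use densities whose likelihood ratio takes only one nonzero value. A random list of them can then nearly reproduce their mixture with a single term.

Let $h$ and $k$ be integers with $1\le h\le k/8$, and put

$$a=\min\{1/k,\,1/(4n)\},\qquad\delta=ha\le1/8.$$

Let $I_1,\dots,I_k$ be disjoint sets of $P$-probability $a$. For a set $A$ of $h$ indices, let $q_A$ vanish on $\bigcup_{i\in A}I_i$ and equal $p/(1-\delta)$ elsewhere. Then

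$$\int|q_A-p|=2\delta,\qquad H^2(p,q_A)=2-2\sqrt{1-\delta}\ge\delta,\qquad D(p\|q_A)=\infty. \tag{6.8}$$

The first two quantities are unchanged on the partition formed by the $I_i$ and the remainder of the space.

**Lemma 2:** *Suppose that $84n^2\delta^2\le ks$, and let $N=\lceil e^s(1-\delta)^{-n}\rceil$. There is a collection of at most $N$ densities $q_A$ such that, with probability at least $1-4/k-11/s$, one of them satisfies*

$$\ln N+\ln\frac{p(X^n)}{q_A(X^n)}\le s+\ln2. \tag{6.9}$$

*Proof:* Let $Y_j$ be the average of $q_A(X^j)/p(X^j)$ over all $A$. Let $J_j$ be the number of sets $I_i$ occupied by $X_1,\dots,X_j$. Then

$$Y_j=(1-\delta)^{-j}\binom{k-J_j}h\Big/\binom kh.$$

The variable $J_n$ is at most a binomial variable with mean $nka\le k/4$. By Chebyshev's inequality, $\Pr\{J_n>k/2\}\le4/k$.

Suppose that $J_j\le k/2$. Let $B_{j+1}$ indicate that $X_{j+1}$ falls in a previously unoccupied $I_i$. Its conditional mean is $w_j=(k-J_j)a$. Put $\beta_j=h/(k-J_j)\le2h/k\le1/4$, so that $\beta_jw_j=\delta$. Then

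$$\zeta_{j+1}:=\frac{Y_{j+1}}{Y_j}-1=\frac{1-\beta_jB_{j+1}}{1-\delta}-1=\frac{\beta_j(w_j-B_{j+1})}{1-\delta}.$$

Set $\zeta_{j+1}=0$ if $J_j>k/2$. These variables are martingale differences with $|\zeta_j|\le1/2$. Their conditional variances are at most $(8/7)^2(2h/k)^2w_j(1-w_j)$.

If $k\ge4n$, then $h/k=\delta$ and $1-w_j=J_j/k\le n/k$. If $k<4n$, then $h=4n\delta$ and $w_j\le k/(4n)$. In either case each conditional variance is at most $21n\delta^2/k$, and their sum is at most $s/4$.

On $\{J_n\le k/2\}$ we have $-\ln Y_n\le\sum_j(\zeta_j^2-\zeta_j)$. The conditional means of these terms sum to at most $s/4$. Since $(\zeta_j^2-\zeta_j)^2\le\frac94\zeta_j^2$, the martingale that remains after subtracting them has variance at most $9s/16$. Chebyshev's inequality gives

$$\Pr\{Y_n<e^{-s/2}\}\le4/k+9/s. \tag{6.10}$$

Now draw $N$ sets $A$ independently and uniformly. Given the sample, each has $q_A(X^n)>0$ with probability $(1-\delta)^nY_n$. If $Y_n\ge e^{-s/2}$, the probability that none does is at most $\exp(-e^{s/2})\le2/s$. By averaging, some nonrandom collection fails with probability at most $4/k+11/s$. A density with $q_A(X^n)>0$ has likelihood ratio $(1-\delta)^{-n}$, and $N\le2e^s(1-\delta)^{-n}$. This gives (6.9). □

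*Proof of Theorem 3:* Put $s=r/2$ and

$$\delta_*=\min\{ka/8,\ \sqrt{kr}/(13n)\},\qquad h=\lfloor\delta_*/a\rfloor.$$

Since $k\ge r\ge8$ and $1/a\ge4n$, we have $1\le h\le k/8$ and $\delta_*/2\le\delta\le\delta_*$. Thus $84n^2\delta^2\le ks$. Also $ka/8=\min\{1/8,k/(32n)\}$ and $k\ge\sqrt{kr}$, so $\delta\ge\delta_0$.

List $p$ with length $r$, and list the densities of Lemma 2 with length $\ln(2N)\ge n\delta$. The Kraft sum is at most $e^{-r}+1/2<1$. By (6.8), $nR_n(p)=r$.

With probability at least $1-4/k-22/r\ge1-26/r$, some $q_A$ has pointwise redundancy at most $r/2+2\ln2<r$. The estimate is then one of the $q_A$, and (6.8) gives (5.1). □

*Proof of Corollary 3:* For a), apply Theorem 3 with $k=\lceil t^2/r\rceil\ge r$. Then $n\delta_0\ge t/64$. For $l<t/64$ we have $K(l)\le1$. For $l\ge t/64$,

$$K(l)\le k+1\le\frac{5t^2}{4r}\le\frac{\kappa t^\gamma}{64^2}\le\kappa l^\gamma.$$

For b), let $k$ be the least number of the form $2^{jd}$ that is at least $4n^2/r$. Then $k\ge4n$. Use the dyadic cubes as the $I_i$, with $\delta=1/8$ and $s=r/2$. Lemma 2 applies, and the code constructed as in Theorem 3 selects some $q_A$ with probability at least $1-26/r$.

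Let $g(x)$ be the distance from $x$ to the boundary of its cube if that cube is deleted, and zero otherwise. This function has Lipschitz constant one. Its integral against $q_A$ is zero, while $Pg$ is a positive multiple of $k^{-1/d}$ depending only on $d$. Since $k\le2^{d+2}n^2/r$, the claim follows. □

*Proof of Theorem 4:* Round each $k_n$ down to a power of two. After multiplying $r_n$ by a constant, we may assume that $k_nr_n\ge21n^2$ on an infinite set $\mathcal N$. Along this set $k_n/n\to\infty$.

We first list accurate densities that give the required resolvability. For large $j$ let

$$m_j=\max\{m:r_m\le2^j\},\qquad\epsilon_j^2=2^j/m_j.$$

Since $2^j<r_{m_j+1}$, we have $\epsilon_j\to0$. Choose $j_0\ge3$ so that $\epsilon_j\le1/2$ for $j\ge j_0$. For these $j$, list with length $2^j$ the density $g_j$ equal to $1+\epsilon_j$ and $1-\epsilon_j$ on the two halves of $[0,1]$. These entries have Kraft sum less than $1/2$. A density that is listed more than once keeps its shortest length.

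For all $n$ and all $j\ge j_0$,

$$2^j+n\epsilon_j^2\ge r_n. \tag{6.11}$$

Indeed, if $2^j<r_n$, then $m_j<n$ and $\epsilon_j^2\ge r_{m_j}/m_j\ge r_n/n$. Conversely, for large $n$ the least $j$ with $2^j\ge r_n$ has $m_j\ge n$, and hence $2^j+n\epsilon_j^2\le4r_n$. Since $\epsilon_j^2/2\le D(p\|g_j)\le\epsilon_j^2$, part a) holds for this list. The densities added below have infinite relative entropy from $p$ and do not change the resolvability.

Because $\int\sqrt{g_j}\le1-\epsilon_j^2/8$, Markov's inequality and (6.11) give

$$\begin{aligned}\Pr\Big\{\inf_j\Big(2^j+\ln\frac1{g_j(X^n)}\Big)<\frac{r_n}8\Big\}&\le\sum_j\exp\Big\{\frac{r_n}{16}-\frac{2^j}2-\frac{n\epsilon_j^2}8\Big\}\\&\le e^{-r_n/16}\sum_{j\ge3}e^{-3\cdot2^j/8}\le e^{-r_n/16}.\end{aligned} \tag{6.12}$$

We now add inaccurate densities in stages $i=1,2,\dots$. At stage $i$ choose $n=n_i\in\mathcal N$ with $k_n\ge\max(4n,8)$. Apply Lemma 2 to $k_n$ equal cells, with $\delta=1/8$ and $s=r_n/16$. Its hypothesis is exactly $k_nr_n\ge21n^2$. Give the resulting densities length $\ln N+(i+1)\ln2$. All stages together have Kraft sum at most $1/2$.

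Choose the $n_i$ successively, so large that the following hold at $n=n_i$.

1. We have $s+(i+2)\ln2<r_n/8$ and $4/k_n+11/s+e^{-r_n/16}\le2^{-i}$.
2. With probability at least $1-2^{-i}$, every density from an earlier stage has likelihood zero. This is possible because there are finitely many of them, and each has positive likelihood with probability $(7/8)^n$.
3. If $i>1$, then $(n_i-n_{i-1})\ln(8/7)\ge r_{n_{i-1}}/8$.

Consider sample size $n_i$. By the third requirement, a density from a later stage $i'$ has criterion (1.1) at least $(n_{i'}-n_i)\ln(8/7)\ge r_{n_i}/8$. Except on an event of probability $2^{1-i}$, the $g_j$ and all densities from earlier stages also have criterion at least $r_{n_i}/8$, while some density from stage $i$ has a smaller one. The estimate then belongs to stage $i$. The Borel–Cantelli lemma and (6.8) give b).

The densities of stage $i$ have length at least $n_i/8$, and all the partitions used are dyadic and hence nested. This gives c). □

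*Proof of Corollary 4:* For a), choose increasing integers $v_i$ with $\sum_i v_i/k_{v_i}<\infty$, and put

$$r_n=\sqrt n+\sum_i\frac{v_i}{k_{v_i}}\min(n,v_i).$$

Then $r_n$ increases to infinity, $r_n/n$ decreases to zero, and $k_{v_i}r_{v_i}\ge v_i^2$. Apply Theorem 4. For b), do the same with $k_n=\lfloor\varphi(n/8)\rfloor$, for which $k_n/n$ is unbounded. Part c) of Theorem 4 gives $K(l)\le\varphi(l)$. □

## VII. Remarks on Idealized Codes and Bayes Procedures

The Kolmogorov complexity codelengths of [1, Sect. IV] satisfy Kraft's inequality. Theorem 1 and its corollaries therefore apply to the idealized estimator without any multiplier on the complexity. The lower bounds concern specially constructed codes, and do not assert that any particular code in use performs so poorly.

Theorem 1 also applies to a density drawn from a Bayes posterior. Let $\mu_n$ be the marginal density of the sample under the prior. With $Z=\ln(p(X^n)/\mu_n(X^n))$, integration over the prior gives the first inequality of (3.1). Thus Theorem 1 and Corollaries 1 and 2 hold for every prior, with $R$ replaced by $D(p^n\|\mu_n)/n$.

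The upper bounds here hold in expectation or in probability. We do not claim almost sure convergence up to the threshold $n/R_n$. We also do not know whether the boundedness condition can be removed from Theorem 2.

## VIII. Conclusion

Under Kraft's inequality alone, the minimum complexity estimator attains the resolvability rate on partitions with up to $nR_n$ cells. On finer partitions its worst-case error is of the order of the geometric mean of $R_n$ and $k/n$, until consistency can be lost at $k$ of order $n/R_n$. For candidates bounded by a multiple of the true density, linear growth of the span restores the resolvability rate for the density itself, and no weaker bound on that growth ensures consistency throughout the information closure.
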